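# The Extrapolation Horizon of Relational Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal model of interacting objects is usually learned on small scenes and used on large ones. When objects share hidden causes, small scenes do not identify large ones exactly. We determine how far they identify them approximately, for relational structural causal models with discrete attributes and shared confounders of unrestricted dimension.

Any model that reproduces the true experiments on $k$ objects approximates every interventional distribution on $n$ objects, in total variation, once $k\gg\sqrt{n(1+I)}$. Here $I$ is the information that the large scene carries about its confounders under the true model. This threshold is tight up to logarithms.

We then compute the *extrapolation horizon*, the largest scene size that can be guaranteed from $k$-object experiments. It is $\Theta(k^2)$ for one level of confounding. Up to logarithms, it is $k^{1+1/(d+1)}$ for two nested levels, where $d$ counts the free probabilities in the mechanisms, and only $k$ for three levels or for crossed confounders. With $N$ samples, the one-level horizon becomes $\Theta(k\min\{k,\log N\})$.

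## 1. Introduction

A city tries out a signal policy on a closed track with twenty cars and pedestrians. It then installs the policy at a junction used by four hundred. Drivers and walkers obey the same mechanisms in both places. In both places they also respond together to things nobody records, such as glare on the road or the impatience of a crowd. How much does the track reveal about the junction?

Ejaz and Bareinboim (2026) introduced *relational structural causal models* (RSCMs) to pose such questions. An RSCM attaches causal mechanisms (Pearl, 2009) to types of objects, so one model covers all arrangements of them. Their theorem for transfer between scenes concerns unconfounded variables, and their neural method assumes that different objects share no hidden cause.

Shared hidden causes raise two problems. The first is that exact identification fails. A scene with $k$ objects reveals only $k$ moments of a confounder, whereas a larger scene depends on more. The second is that approximation is not obviously possible either. A large scene can amplify slight differences along long causal chains, and its confounders can overlap in any pattern.

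We show that approximate identification nevertheless reaches far beyond the training size, and we find where it stops.

**Contributions.**

1. **Limits of extrapolation.** In Sec. 3 we define the extrapolation horizon. We construct models that agree on all small scenes and almost entirely disagree on a larger one (Thm. 3.5).
2. **An information bound.** In Sec. 4.1 we show that experiments on about $\sqrt{n(1+I)}$ objects determine a scene with $n$ objects, for every pattern of shared confounding (Thm. 4.2). Only the true model enters $I$. The fitted model may be arbitrarily complex.
3. **The horizon.** In Sec. 4.2 we prove guarantees for nested confounding that match the limits of Sec. 3 (Cor. 4.5). Sec. 5 treats finite samples and observational sources.

Related work is discussed in Sec. A and all proofs are in Sec. B.

## 2. Preliminaries

**Notation.** $\mathrm{TV}$ is total variation distance and $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$, and the subadditivity of $H^2$ over independent components. Throughout, $k,n\ge2$. Positive constants $c,C$ may change from line to line. They depend only on the graph $\mathcal G$ and the bound $D$ below.

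**Relational structural causal models.** A *schema* lists object types, binary relation types and attributes. A *skeleton* $\rho$ is a finite set of objects with relations between distinct objects.

An RSCM gives each object independent exogenous variables whose law depends only on its type. It gives each attribute one mechanism, shared by all objects of that type. The mechanism reads variables of the object itself, and multisets of observed or exogenous variables of related objects. A *relational causal graph* $\mathcal G$ lists the permitted inputs. All models below are consistent with a given $\mathcal G$.

**Assumptions.**

- **(I) Discrete attributes.** Attributes have finite domains, and each relational constraint is one relation symbol. Observed relational parents enter through finite-valued aggregators given in $\mathcal G$. Examples are $\vee$, $\wedge$, majority, and the whole multiset when its size is bounded.
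- **(II) Hubs and units.** Each object type is a *hub* type or a *unit* type. Hubs have exogenous variables but no attributes. Only the exogenous variables of hubs are read by other objects. We write $\mathbf U$ for all hub variables of a skeleton.
- **(III) Scenes.** The attributes of a unit type are partitioned into *blocks*, and different blocks share none of the unit's own exogenous variables. A *scene* is a skeleton in which each unit is related ("attached") to at most $D$ hubs, and whose ground causal graph is acyclic after each block is contracted.

Exogenous variables may have any distribution and any dimension, and mechanisms need only be measurable.

**Example 1 (Traffic with hidden conditions).** Signals, pedestrians and cars are units. Signals affect pedestrians, and both affect cars. Each junction is a hub whose unrecorded visibility affects everyone present. A second kind of hub may carry the weather over a district. $\square$

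## 3. Defining and Characterizing the Horizon

### 3.1 Defining the Extrapolation Horizon

**Definition 3.1 (Gap and equivalence).** For models $\mathcal M,\mathcal M'$ and a scene $\rho$, let
$$\mathrm{gap}(\rho)=\max_{do(\mathbf x)}\ \mathrm{TV}\big(P^{\mathcal M}(\mathbf V_\rho\mid do(\mathbf x)),\ P^{\mathcal M'}(\mathbf V_\rho\mid do(\mathbf x))\big),$$
where the empty intervention is included. The models are *$(k,\delta)$-equivalent* if $\mathrm{gap}(\rho)\le\delta$ for all scenes with at most $k$ objects. They are *$k$-equivalent* if this holds with $\delta=0$.

A bound on the gap controls the probability of every event under every intervention, including events that involve all objects.

**Definition 3.2 (Extrapolation horizon).** The *horizon* of a class of scenes at training size $k$ is the supremum of those $n$ for which all $k$-equivalent models have gap at most $1/4$ on all scenes of the class with at most $n$ objects.

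**Definition 3.3 (Levels).** A scene is *$\ell$-level* if its hubs can be divided into levels $1,\dots,\ell$ so that:

- each unit is attached either to no hub or to exactly one hub on each level;
- units that share a hub also share their hubs on all higher levels.

Once the hub variables are fixed, each block behaves like the throw of a die.

**Definition 3.4 (Dice and dimension).** A *die* consists of a block type, a signature and a context.

- The *signature* lists the types of the hubs attached to the unit and the relations that attach them.
- The *context* lists the aggregated values of the block's outside parents and any intervention inside the block. It must be realizable in some scene.

The *faces* of the die are the joint values of the block's unintervened attributes. A model gives each face a probability, which is a function of the attached hubs' variables. The *dimension* of a scene is the sum of (number of faces $-\,1$) over the distinct dice that its attached units can throw.

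There are finitely many dice. When blocks are single attributes, the dimension counts the free entries of the shared conditional probability tables.

### 3.2 Limits of Extrapolation

**Example 2 (Two pedestrians are not a crowd).** With the signal set to "drive", each pedestrian crosses with a probability $\theta$ determined by the junction. A car brakes if anyone crosses.

In $\mathcal M$, $\theta$ is $0$ or $3/4$ with probabilities $1/3$ and $2/3$. In $\mathcal M'$, it is $1$ or $1/4$ with these probabilities. Both models have $E\theta=1/2$ and $E\theta^2=3/8$, so they agree on junctions with two pedestrians. As the crowd grows, the probability of braking tends to $2/3$ in $\mathcal M$ and to $1$ in $\mathcal M'$. $\square$

How soon such a disagreement can appear depends on the confounding.

**Theorem 3.5 (Impossibility of extrapolation beyond the horizon).** *In each case below there is a fixed graph such that, for all values of the parameters, some two models have gap at least $0.9$ on some scene $\rho$, with the following properties.*

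*(a) For $0\le\delta\le1/k$, the models are $(k,\delta)$-equivalent. The scene is one-level and has at most $Ck\min\{k,\log(1/\delta)\}$ objects.*

*(b) Fix $d\ge1$. The models are $k$-equivalent. The scene is two-level, has dimension $d$, and has at most $Ck^{1+1/(d+1)}\log^4k$ objects.*

*(c) Let $k=Bj$, where $B\ge2$ is a power of two and $j\ge3$. The models are $k$-equivalent. The scene is three-level and has at most $CBj^2\log^6k$ objects, and $\mathbf U$ has entropy at most $CB\log^4k$. The same holds for a crossed scene, in which each unit has two hubs that are not nested.*

## 4. Approximate Relational Identification

We now show that these limits are attained. The starting point is that small scenes reveal low moments of the dice.

**Lemma 4.1 (Small scenes reveal moments).** *There is a constant $C_0$ with the following property. Take any $r$ dice, with repetitions allowed, and assign hubs to each according to its signature. The joint law of one throw of each is a marginal of an interventional distribution on a scene with at most $C_0r$ objects.*

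*Hence $k$-equivalent models give the same expectation to every polynomial of degree at most $k/C_0$ in the face probabilities.*

### 4.1 Arbitrary Confounding

The probability of an outcome in an $n$-object scene is the expectation of a polynomial whose degree is of order $n$. Our main result shows that far fewer moments suffice.

**Theorem 4.2 (Information bound).** *Fix a model $\mathcal M$, a scene $\rho$ with $n$ objects, and an intervention $do(\mathbf x)$. Let $I$ be the mutual information between $\mathbf U$ and $\mathbf V_\rho$ in $\mathcal M$ under $do(\mathbf x)$. Every model $\mathcal M'$ that is $k$-equivalent to $\mathcal M$ satisfies*
$$\mathrm{TV}\big(P^{\mathcal M}(\mathbf V_\rho\mid do(\mathbf x)),\ P^{\mathcal M'}(\mathbf V_\rho\mid do(\mathbf x))\big)\le C\left(\frac{n(1+I)}{k^2}\right)^{1/8}.$$

The required training size is thus the geometric mean of the size of the scene and what the scene reveals about its confounders. The length of causal chains does not enter.

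In Thm. 3.5(c) we have $\sqrt{n(1+I)}\le Ck\log^5k$. Varying $B$ and $j$ shows that the threshold is tight up to logarithms over the whole range of $I$.

**Example 3 (Users and items).** Take $m$ users and $m$ items as hubs, with one rating unit for each pair, so $n\approx m^2$. Ratings may influence later ratings. Suppose that in the true model the hub variables lie in a fixed cube and the face probabilities are Lipschitz.

Rounding $\mathbf U$ to a grid of mesh $n^{-3}$ changes the conditional law of the scene by $O(n^{-2})$ in total variation, and its conditional entropy by $O(1)$. Hence $I=O(m\log n)$. Experiments on order $n^{3/4}\sqrt{\log n}$ objects therefore determine the whole market to any fixed accuracy. The fitted model need not be Lipschitz or finite-dimensional. $\square$

### 4.2 Nested Confounding

For nested scenes we obtain guarantees that hold uniformly over all models.

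**Theorem 4.3 (One level).** *Let $0\le\delta\le k^{-C}$. Any $(k,\delta)$-equivalent models satisfy, on every one-level scene $\rho$ with $n$ objects,*
$$\mathrm{gap}(\rho)\le C\left(\frac{n}{k\min\{k,\log(1/\delta)\}}\right)^{1/2}.$$

**Theorem 4.4 (Two levels).** *Any $k$-equivalent models satisfy, on every two-level scene $\rho$ with $n$ objects and dimension at most $d$,*
$$\mathrm{gap}(\rho)\le C\left(\frac{n\log^3n}{k^{1+1/(d+1)}}\right)^{1/2}.$$

Both theorems allow any number of hubs, and causal edges between units of different hubs.

**Corollary 4.5 (The horizon).** *For $k\ge C$, the horizon obeys the following bounds.*

| Target scenes | Every graph: at least | Some graph: at most |
|---|---|---|
| No hubs | $\infty$ | |
| One level | $ck^2$ | $Ck^2$ |
| Two levels, dimension $d$ | $ck^{1+1/(d+1)}/\log^3k$ | $Ck^{1+1/(d+1)}\log^4k$ |
| Three levels, or crossed | $k$ | $Ck\log^6k$ |

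**Example 4 (Adding levels).** Let each pedestrian have one binary attribute. If junctions are the only hubs, experiments on $k$ objects reach scenes of size $k^2$. If junctions lie in districts with hidden conditions of their own, the experiments reach about $k^{3/2}$. If districts in turn lie in cities, they reach essentially no further than $k$. $\square$

## 5. Learning from Samples and Observations

So far the learner has known the source distributions. We now limit it to finitely many runs, each of which is one sample from one experiment.

**Proposition 5.1 (Finite samples).** *Let $N\ge k^C$ and $n_\star=k\min\{k,\log N\}$. From $N$ runs on scenes with at most $k$ objects, one can select a model that, with probability $0.9$, has gap at most $C\sqrt{n/n_\star}$ to the true model on all one-level scenes with $n$ objects.*

*Conversely, take the graph of Thm. 3.5(a). For every such procedure, even an adaptive one, there are a true model and a one-level scene with at most $Cn_\star$ objects on which its error is at least $0.45$ with probability at least $0.45$.*

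Thus more runs extend the horizon only logarithmically, while larger training scenes extend it at least linearly.

Experiments can also be replaced by observation. A model has *overlap* $\gamma>0$ if every face of every die has probability at least $\gamma$ for all hub values.

**Proposition 5.2 (Observational sources).** *Suppose that blocks are single attributes and that both models have overlap $\gamma$. Theorems 4.2, 4.3 (with $\delta=0$) and 4.4 remain true if $k$-equivalence is replaced by equality of the observational distributions on all scenes with at most $C_\gamma k\log(nk)$ objects.*

## 6. Conclusions

Under shared confounding, combinatorial generalization has a finite range that can be computed. For a given true model, the range is governed by the information that a scene reveals about its confounders (Thm. 4.2). In the worst case, it is governed by the way the confounders are nested (Cor. 4.5). The guarantees apply to any model that respects the graph and fits the small scenes, whatever its architecture.

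## References

- Ambainis, A. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64, 2002.
- Belovs, A. A direct reduction from the polynomial to the adversary method. arXiv:2301.10317, 2023.
- Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- Chernozhukov, V., Fernández-Val, I., Hahn, J., and Newey, W. Average and quantile effects in nonseparable panel models. *Econometrica* 81, 2013.
- Chiribella, G., Yang, Y., and Yao, A. C.-C. Quantum replication at the Heisenberg limit. *Nature Communications* 4, 2013.
- Diaconis, P., Khare, K., and Saloff-Coste, L. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science* 23, 2008.
- Dür, W., Sekatski, P., and Skotiniotis, M. Deterministic superreplication of one-parameter unitary transformations. *Phys. Rev. Lett.* 114, 2015.
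- Ejaz, A. and Bareinboim, E. Relational structural causal models. *ICML*, 2026. arXiv:2606.14892.
- Guo, S., Zhang, C., Mohan, K., Huszár, F., and Schölkopf, B. Do Finetti: On causal effects for exchangeable data. *NeurIPS*, 2024.
- Kothari, R. An optimal quantum algorithm for the oracle identification problem. *STACS*, 2014.
- Lin, C. Y.-Y. and Lin, H.-H. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing* 12, 2016.
- Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica* 10, 1990.
- Orlitsky, A., Suresh, A. T., and Wu, Y. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.
- *Overlap Matching: Learning to Measure Information from Grouped Observations.* arXiv:2612.20361, 2026.
- Pearl, J. *Causality.* 2nd edition, Cambridge University Press, 2009.
- Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.
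- Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- Weinstein, E. N. and Blei, D. M. Hierarchical causal models. arXiv:2401.05330, 2024.

# Appendices

## A. Background and Related Works

**Causal inference with grouped data.** Weinstein and Blei (2024) identify effects in hierarchical models from the distribution within each group, which corresponds to arbitrarily large groups. Guo et al. (2024) treat exchangeable data. Chernozhukov et al. (2013) bound average effects in panels of finite length, and Prop. 5.2 uses their observation that a long enough panel contains the required treatment value. Our question is about the joint law of a scene larger than any that was observed.

**One mixture.** Square-root thresholds go back to approximate inclusion-exclusion (Linial and Nisan, 1990) and recur in bounded indistinguishability (Bogdanov et al., 2016). Tian et al. (2017) and Vinayak et al. (2019) estimate the law of a coin's bias from $k$ tosses per coin, at Wasserstein rates $1/k$ and $1/\sqrt{k\log N}$. The latter paper contains a one-dimensional form of Lemma B.2(a). Extrapolation by a factor $\log N$ also appears in Orlitsky et al. (2016).

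*Overlap Matching* (2026, Lemmas A.25–A.26) bounds the effect of unmatched moments on repeated draws from one categorical mixture. It uses the sampling operator and the passage from simplex to sphere that also appear below.

For a single hub without causal edges, the scale in Thm. 4.3 is therefore in line with known results. To our knowledge, the information bound, the two-level exponent and the classification in Cor. 4.5 are new.

**Quantum query complexity.** Our statements and proofs are classical, but several ideas come from this field.

- The operator $\Gamma$ in Sec. B.2 adapts the construction of Belovs (2023), and we track it with a progress function as in Ambainis (2002).
- For deterministic dice, bounds of the form $\sqrt{\text{length}\times\text{mistakes}}$ are due to Kothari (2014) and Lin and Lin (2016). Thm. 4.2 treats random outcomes and charges only for mutual information, under only one of the two models.
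- The truncation in Lemma B.1 is the idea behind superreplication (Chiribella et al., 2013; Dür et al., 2015).

## B. Further Results and Proofs

### B.1 Proofs for Sec. 3

A *coin with angle* $\alpha\in\mathbb R/2\pi\mathbb Z$ shows heads with probability $\sin^2(\alpha/2)$. The probability of any $m$ outcomes is a trigonometric polynomial in $\alpha$ of degree at most $m$.

Let $|\alpha|\in[0,\pi]$ be the distance from $\alpha$ to $0$. Let $\hat\alpha\in[0,\pi]$ be the angle matching the frequency of heads in $m$ tosses. Coins whose angles in $[0,\pi]$ differ by $t$ have $\mathrm{KL}\ge H^2=4\sin^2(t/4)\ge t^2/5$. Chernoff's bound therefore gives
$$P\big(|\hat\alpha-|\alpha||\ge t\big)\le2e^{-mt^2/5}.\tag{1}$$

Let $\Lambda_j^\pm=\{\alpha:\cos j\alpha=\pm1\}$. A trigonometric polynomial of degree less than $j$ has the same average over $\Lambda_j^+$ as over $\Lambda_j^-$. On the other hand, an estimate of $|\alpha|$ within $1/j$ tells the two sets apart.

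In all three constructions, attributes are independent coins given the hubs. A unit that is not attached to exactly one hub of each required type tosses fair coins. We prove agreement on all small skeletons, whether nested or not.

**Proof of Theorem 3.5(a).** Each unit tosses a coin whose angle is held by its hub. The angle is uniform on $\Lambda_j^+$ in $\mathcal M$ and on $\Lambda_j^-$ in $\mathcal M'$, where
$$j=\min\Big\{k+1,\ \big\lceil\sqrt{2k\log(4k/\delta)}\,\big\rceil\Big\}.$$
If $j=k+1$, the models are $k$-equivalent.

Otherwise, let $P_x(\alpha)$ be the probability of a sequence $x$ of $m\le k$ tosses. At complex angles,
$$\sum_x|P_x(\alpha+i\tau)|=(\cosh\tau)^m\le e^{k\tau^2/2}.$$
Shifting the contour by $|\tau|=|l|/k$ bounds the Fourier coefficients by $\sum_x|\hat P_x(l)|\le e^{-l^2/2k}$.

The averages of $P_x$ over $\Lambda_j^+$ and $\Lambda_j^-$ differ by $2\sum_{l\text{ odd}}\hat P_x(lj)$. So each hub contributes at most $4e^{-j^2/2k}\le\delta/k$ to the total variation, and the models are $(k,\delta)$-equivalent.

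By (1), one hub with $30j^2$ units gives a gap of at least $0.9$. $\square$

**Proof of Theorem 3.5(b).**

*Proof idea.* The outer hub holds a table of signs, and the models differ only in the product of the signs. An inner hub displays one entry, but only if it has many units. A small scene cannot afford to display all entries.

*Construction.* Put
$$s=\lceil k^{1/(d+1)}\rceil,\quad L=10s,\quad \ell=\lceil C\log k\rceil,\quad j=2\ell L,\quad w=\pi^2/L.$$
The points $a_i=(3i-\tfrac32)w$, for $1\le i\le s$, are the centers of disjoint open intervals of radius $3w/2$ in $[0,\pi]$. Let
$$F(\alpha)=\left(\frac{\sin(L\alpha/2)}{L\sin(\alpha/2)}\right)^{2\ell},$$
and let $\mu_i^\pm$ be the law on $\Lambda_j^\pm$ with weights proportional to $F(\alpha-a_i)$.

Since $F$ has degree $\ell(L-1)$, the laws $\mu_i^+$ and $\mu_i^-$ agree on trigonometric polynomials of degree at most $\ell L$.

Each of $\Lambda_j^\pm$ has a point within $\pi/L$ of $a_i$, whose weight is at least $(2/\pi)^{2\ell}$. Points at distance at least $w$ have weight at most $\pi^{-2\ell}$. Their total probability is therefore at most $j4^{-\ell}$.

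An outer hub holds $\xi\in\{\pm1\}^{[s]^d}$. It is uniform subject to $\prod_b\xi_b=1$ in $\mathcal M$, and subject to $\prod_b\xi_b=-1$ in $\mathcal M'$. An inner hub holds a uniform index $b\in[s]^d$ and, given $b$, independent angles $\alpha^\pm\sim\mu_{b_1}^\pm$. A unit has $d$ coins, with angles $\alpha^{\xi_b},a_{b_2},\dots,a_{b_d}$.

*Agreement.* In a skeleton with at most $k$ objects, fewer than $s^d$ inner hubs have more than $\ell L$ units that use them. Condition on all indices, and choose $b^*$ that is not the index of any such hub. Flipping $\xi_{b^*}$ in every outer hub turns $\mathcal M$ into $\mathcal M'$.

The flip affects only inner hubs with index $b^*$. Given the tables, the probability of an outcome at such a hub has the form $E[f(\alpha^+)]\,E[g(\alpha^-)]$, where $f$ and $g$ have degree at most $\ell L$. The flip exchanges $f$ and $g$, so this probability is unchanged.

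*Disagreement.* Take one outer hub and $\lceil Cs^d\log k\rceil$ inner hubs, each with $\lceil Cj^2\log k\rceil$ units. By (1) and a union bound, with probability at least $0.95$:

- every index occurs;
- every angle in use lies within $w$ of its center;
- every such angle is estimated within $1/j\le w/2$.

The estimates then reveal $b$ and $\xi_b$ at each inner hub, and hence $\prod_b\xi_b$. The scene has $O(s^{d+2}\log^4k)$ objects. $\square$

**Proof of Theorem 3.5(c).** Write $B=2^\lambda$. The hubs are as follows.

- An outer hub holds a table $\xi$ of $B$ signs, distributed as in (b).
- A middle hub holds independent uniform variables $b\in\{0,1\}^\lambda$, $\alpha^+\in\Lambda_j^+$ and $\alpha^-\in\Lambda_j^-$.
- An inner hub holds a uniform position $l\in[\lambda]$.

A unit has three coins. The first has angle $\alpha^{\xi_b}$. The second and third have heads probabilities $(1+2b_l)/4$ and $l/(\lambda+1)$.

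With at most $Bj$ objects, fewer than $B$ middle hubs are used by $j$ or more units. Condition on all indices and positions. The flipping argument from (b) then shows that the models are $k$-equivalent.

Let $t=\lceil\log k\rceil$. Take one outer hub, $CBt$ middle hubs, $Ct^2$ inner hubs under each middle hub, and $Cj^2t^3$ units under each inner hub. By Hoeffding's inequality, (1) and a union bound, with probability at least $0.95$:

- all indices occur, and all positions occur under every middle hub;
- at each inner hub, the third coin reveals $l$, the second reveals $b_l$, and the first reveals $\xi_b$.

This determines $\prod_b\xi_b$. The scene has $O(Bj^2t^6)$ objects, and the entropies of its hubs sum to $O(Bt^4)$.

For the crossed version, use two unit types. One carries the first coin and is attached to an outer and a middle hub. The other carries the remaining coins and is attached to a middle and an inner hub. The argument is unchanged. $\square$

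### B.2 Proofs for Sec. 4.1

**Proof of Lemma 4.1.** For each block type and context, fix a scene in which that context occurs. Keep the unit concerned, its neighboring units, and its relations to them. Also keep an assignment to their attributes that produces the context. Call this a *gadget*. There are finitely many gadgets, so their size is bounded.

Take a disjoint gadget for each of the $r$ dice, and attach its central unit to the assigned hubs. This is a scene with at most $C_0r$ objects. Intervene to impose the contexts.

Given the hubs, the $r$ central blocks use disjoint exogenous variables. They are therefore independent throws of the given dice. The probability of a list of faces is the expectation of the product of their probabilities. $\square$

**Proof of Theorem 4.2.**

*Proof idea.* Matching moments yield an operator between the two models that almost commutes with the square roots of the face probabilities. It serves as a substitute for a coupling. We generate the scene block by block and measure the overlap of the models through this operator. Each block costs $1/k$ times the error made in predicting it from earlier blocks. The squared errors sum to at most $2I$ in $\mathcal M$, and a damping factor keeps their sum bounded in $\mathcal M'$.

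Let $r=\lfloor k/C_0\rfloor$. We may assume $r\ge1$. Order the $T\le Cn$ blocks of $\rho$ topologically. Given $\mathbf U$ and a history $v$ of the first $t-1$ outcomes, block $t$ is a throw of a die, with law $p(\cdot\mid v)$. Write $P,P'$ for the two laws of the whole scene.

**Step 1: the operator.** List all face probabilities of all dice that the blocks of $\rho$ can throw as $p_1,p_2,\dots$. These are finitely many functions of $\mathbf U$. Put $\psi_i=\sigma_i\sqrt{p_i}$, with independent uniform signs $\sigma_i$, and let $\nu,\nu'$ be the laws of $\psi$ in the two models.

A monomial in $\psi$ with an odd exponent has mean zero. Any other monomial is a monomial in $p$. By Lemma 4.1, $\nu$ and $\nu'$ have the same moments up to degree $2r+1$.

In $L^2(\nu)$, let $\Pi_j$ project onto the polynomials of degree at most $j$ that are orthogonal to those of degree less than $j$. Define $\Pi'_j$ likewise in $L^2(\nu')$. Polynomials are dense, so $\sum_j\Pi_j$ is the identity. Multiplication by $\psi_i$ is a self-adjoint contraction that raises degree by at most one. Hence $\Pi_l\psi_i\Pi_j=0$ whenever $|l-j|>1$.

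Because the moments match, sending each polynomial of degree at most $r$ to itself defines an isometry $\iota$ into $L^2(\nu')$. It satisfies $\Pi'_l\psi_i\iota\Pi_j=\iota\Pi_l\psi_i\Pi_j$ for $j,l\le r$. Define
$$\Gamma=\sum_{j<r}(1-j/r)\,\iota\Pi_j:\ L^2(\nu)\to L^2(\nu').$$
Then $\|\Gamma\|\le1$ and $\Gamma1=1$.

For a function $f$ of $\psi$, acting by multiplication on both spaces, write $[f,\Gamma]=f\Gamma-\Gamma f$. We have
$$[\psi_i,\Gamma]=\frac1r\sum_{j<r}\iota\big(\Pi_{j+1}\psi_i\Pi_j-\Pi_j\psi_i\Pi_{j+1}\big).$$
Each of the two sums maps orthogonal subspaces to orthogonal subspaces. Thus $\|[\psi_i,\Gamma]\|\le2/r$.

**Step 2: amplitudes.** For $\eta>0$, define real functions $K_\eta^0,K_\eta^1$ by
$$K^1_\eta(s)+iK^0_\eta(s)=s\,\frac{s+i\eta}{s-i\eta}=s+2i\eta-\frac{2\eta^2}{s-i\eta}.$$
Also put $K^1_0(s)=s$ and $K_0^0(s)=0$. Direct calculation gives, with $0/0=0$,
$$(K^0_\eta)^2+(K^1_\eta)^2=s^2,\qquad (K^0_\eta-\eta)^2+(K^1_\eta)^2=\frac{(s^2-\eta^2)^2}{s^2+\eta^2}.\tag{2}$$

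Let $s$ be any coordinate of $\psi$, and let $R=(s-i\eta)^{-1}$. Then $[R,\Gamma]=-R[s,\Gamma]R$ and $\|R\|\le1/\eta$. Since $\Gamma$ is real, taking real and imaginary parts gives
$$\|[K_\eta^c(s),\Gamma]\|\le6/r\qquad(c=0,1).\tag{3}$$

For a history $v$, let $q(\cdot\mid v)$ be the conditional law of the next block under $P$, chosen arbitrarily if $P(v)=0$. It does not depend on $\psi$. Let $\psi_{a|v}$ be the coordinate whose square is $p(a\mid v)$.

Define two vectors indexed by $y=(a,c)$, where $a$ is a face and $c\in\{0,1\}$:
$$K_{v,y}=K^c_{\sqrt{q(a\mid v)}}(\psi_{a|v}),\qquad e_{v,y}=\sqrt{q(a\mid v)}\ \mathbf 1[c=0].$$
Both are unit vectors. By (2), their difference $\Delta_v=K_v-e_v$ satisfies
$$|\Delta_v|^2=\sum_a\frac{(p(a\mid v)-q(a\mid v))^2}{p(a\mid v)+q(a\mid v)}\le\min\big\{2,\ 2\,\mathrm{KL}\big(p(\cdot\mid v)\,\|\,q(\cdot\mid v)\big)\big\}.\tag{4}$$

Fix $L\ge4$ and define the damping factor $\chi_v=1-|\Delta_v|^2/L\in[\tfrac12,1]$. For a sequence $\omega$ of pairs $(a,c)$ whose faces form the history $v$, define
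$$\phi_\emptyset=1,\qquad\phi_{\omega y}=K_{v,y}\,\chi_v\,\phi_\omega.$$
By (2), the sum of $\phi_\omega^2$ over all $\omega$ with a given history is at most the probability of that history given $\mathbf U$.

Write $\|\cdot\|$ and $\|\cdot\|'$ for the norms in the two spaces, and put
$$W_t=\sum_{|\omega|=t}\langle\phi_\omega,\Gamma\phi_\omega\rangle_{L^2(\nu')}.$$
Then $W_0=1$. By Cauchy–Schwarz,
$$W_T\le\sum_\omega\|\phi_\omega\|'\,\|\phi_\omega\|\le\sum_v\sqrt{P(v)P'(v)}=1-\tfrac12H^2(P,P').\tag{5}$$

**Step 3: prediction errors.** Let $\beta_t^2=\sum_{|\omega|=t-1}\big\||\Delta_v|\phi_\omega\big\|^2$, and define $\beta'_t$ with $\|\cdot\|'$. We claim that
$$\sum_t\beta_t^2\le2I,\qquad\sum_t\beta_t'^2\le L.\tag{6}$$

The first bound follows from (4), because the expected divergence at step $t$ is $I(\mathbf U;V_t\mid V_{<t})$, and these terms sum to $I$.

For the second, note that $\sum_{|\omega|=t}\|\phi_\omega\|'^2$ starts at $1$ and stays nonnegative. Since $\chi_v^2\le\chi_v$, it decreases by at least $\beta_t'^2/L$ at step $t$.

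**Step 4: one block.** Fix a history and omit it from the notation. Put
$$\Omega=|\Delta|^2\Gamma+\Gamma|\Delta|^2-2\sum_y\Delta_y\Gamma\Delta_y=\sum_y\big(\Delta_y[\Delta_y,\Gamma]-[\Delta_y,\Gamma]\Delta_y\big).$$
The number of indices $y$ is bounded, and $[\Delta_y,\Gamma]=[K_y,\Gamma]$. So (3) gives a number $\kappa=C/r$ with
$$|\langle f,\Omega f\rangle|\le\kappa\big(\||\Delta|f\|'\,\|f\|+\|f\|'\,\||\Delta|f\|\big)$$
for every bounded function $f$.

Since $K$ and $e$ are unit vectors, $2e\cdot\Delta=-|\Delta|^2$. Hence $\sum_yK_y\Gamma K_y=\Gamma-\Omega/2$. Expanding $\chi$ gives
$$\sum_y\chi K_y\Gamma K_y\chi-\Gamma=-\tfrac12\chi\Omega\chi-\frac\Omega L-\frac2L\sum_y\Delta_y\Gamma\Delta_y+\frac{|\Delta|^2\,\Gamma\,|\Delta|^2}{L^2}.$$
Pair this with $\phi_\omega$ on both sides and sum over $\omega$. Using $|\Delta|^2\le2$, $L\ge4$ and Cauchy–Schwarz, we obtain
$$|W_t-W_{t-1}|\le\kappa(\beta_t+\beta_t')+3\beta_t\beta_t'/L.$$

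**Step 5: summation.** Together with (5) and (6), this yields
$$\tfrac12H^2(P,P')\le\kappa\sqrt T\big(\sqrt{2I}+\sqrt L\big)+3\sqrt{2I/L}.$$
Let $z=\kappa\sqrt{T(1+I)}$. If $z\ge1$, the theorem is trivial. Otherwise take $L=4(1+I)/z$, which makes the right side at most $6\sqrt z$. Thus $\mathrm{TV}\le H\le Cz^{1/4}$, and $z^2\le Cn(1+I)/k^2$. $\square$

### B.3 Proofs for Sec. 4.2

We need three lemmas on repeated throws. The first approximates many throws by a polynomial of low degree.

**Lemma B.1 (Low-degree approximation).** *Let $P_\theta$ be the law of $m_j$ independent throws of each of several dice, where die $j$ has $q_j$ faces and law $\theta^j$. For any $R_j>0$ there are polynomials $\tilde P_\theta(x)\ge0$, of degree at most $R_j$ in $\theta^j$ and with $\sum_x\tilde P_\theta(x)\le1$, such that every random $\theta$ satisfies*
$$H^2(EP_\theta,E\tilde P_\theta)\le\sum_jm_j\min\{q_j/R_j^2,\ 1/R_j\}.$$

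*Proof.* Consider one die with $q\ge2$, and let $r=\lfloor R\rfloor$. On the unit sphere of $\mathbb R^q$, project each coordinate of $\psi\mapsto\psi^{\otimes m}$ onto the spherical harmonics of degree at most $r$. Call the result $v(\psi)$.

The projection commutes with orthogonal maps $O$, so $v(O\psi)=O^{\otimes m}v(\psi)$. Therefore $\langle\psi^{\otimes m},v(\psi)\rangle$ and $|v(\psi)|^2$ are constant on the sphere. Their averages coincide, so both equal $1-\varepsilon$, where $\varepsilon=|\psi^{\otimes m}-v(\psi)|^2$.

The spherical gradient of $\psi^{\otimes m}$ has squared norm $m(q-1)$. Harmonics of degree above $r$ have Laplace eigenvalue at least $(r+1)(r+q-1)$. Hence
$$\varepsilon\le\frac{m(q-1)}{(r+1)(r+q-1)}\le m\min\{q/R^2,1/R\}.$$

For several dice, take tensor products. The squared error is then $1-\prod_j(1-\varepsilon_j)\le\sum_j\varepsilon_j$.

Finally, substitute $\psi_a=\sigma_a\sqrt{\theta_a}$ with independent uniform signs, and set $\tilde P_\theta(x)=E_\sigma[v_x^2]$. Averaging over signs removes odd powers, so this is a polynomial in $\theta$ of the stated degrees. The corresponding coordinate of the untruncated tensor has square $P_\theta(x)$. The claim follows from the reverse triangle inequality in $L^2(\theta,\sigma)$, applied to each $x$. $\square$

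Next, let $\theta$ be uniform on the simplex with $q$ vertices, and let $x_m$ be the count vector of the first $m$ throws. Then $x_m$ is uniform on a set $Y_m$ with $|Y_m|\le(m+1)^{q-1}$. Norms below refer to these uniform laws, and polynomials are in the first $q-1$ coordinates. The eigenvalue computation is classical; see Diaconis et al. (2008).

**Lemma B.2 (Counts).**

*(a) Every polynomial $f(\theta)$ of degree at most $r\le m/2$ equals $E[g(x_m)\mid\theta]$ for some $g$ with $\|g\|_2\le e^{r(q+r)/m}\|f\|_2$.*

*(b) Let $h_m(x\mid y)=P(x_m=x\mid x_{2m}=y)$. For each integer $s\ge1$ there is a polynomial $\tilde h_m(x\mid y)$, of degree at most $s$ in each argument, with $\sum_x\tilde h_m(x\mid y)=1$ and $|h_m-\tilde h_m|\le|Y_{2m}|^{1/2}e^{-s^2/8m}$.*

*Proof.* Write $m^{\underline j}$ and $m^{\overline j}$ for falling and rising factorials. Take a monomial of degree $|\alpha|=j\le m$. Up to terms of lower degree, the multinomial, Dirichlet, hypergeometric and Pólya moment formulas read
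$$E[x_m^\alpha\mid\theta]=m^{\underline j}\,\theta^\alpha,\qquad E[\theta^\alpha\mid x_m]=\frac{x_m^\alpha}{(m+q)^{\overline j}},$$
$$E[x_m^\alpha\mid x_{2m}]=\frac{m^{\underline j}}{(2m)^{\underline j}}\,x_{2m}^\alpha,\qquad E[x_{2m}^\alpha\mid x_m]=\frac{(2m+q)^{\overline j}}{(m+q)^{\overline j}}\,x_m^\alpha.$$

Let $Ag=E[g(x_m)\mid\theta]$ and $Sg=E[g(x_m)\mid x_{2m}]$. The operators $A^*A$ and $S^*S$ are self-adjoint and do not raise degree. So they act on the orthogonal polynomials of degree $j$ as the scalars
$$\lambda_j=\prod_{i<j}\frac{m-i}{m+q+i},\qquad\lambda_j'=\prod_{i<j}\frac{(m-i)(2m+q+i)}{(2m-i)(m+q+i)}\le\prod_{i<j}\Big(1-\frac i{2m}\Big).$$

For (a), $A$ maps the polynomials of degree at most $r$ onto those of degree at most $r$. For $j\le r$ we have $\log(1/\lambda_j)\le\sum_{i<r}2(q+2i)/m\le2r(q+r)/m$, which gives the bound.

For (b), note that $h_m(x\mid\cdot)=S\mathbf 1_x$. Set $\tilde h_m(x\mid\cdot)=S\Pi\mathbf 1_x$, where $\Pi$ projects onto degree at most $s$. This has the required degrees and sum. Since $\lambda'_j\le e^{-s^2/4m}$ for $j>s$, the $L^2$ error is at most $e^{-s^2/8m}$. Passing to the supremum norm costs a factor $|Y_{2m}|^{1/2}$. $\square$

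The third lemma replaces $m$ throws by one throw of a die with few faces and low degree.

**Lemma B.3 (Compression).** *Let $1\le m\le2n$. There are $s\le C_q\sqrt{m\log n}$, at most $(2s+1)^{q-1}$ polynomials $w_y(\theta)$ of degree at most $s$, and a Markov kernel $\tau$ such that, for every $\theta$ in the simplex:*

- *$w(\theta)$ is a probability vector;*
- *$\sum_yw_y(\theta)\tau(\cdot\mid y)$ is within $n^{-4}$ in total variation of the law of $m$ throws.*

*Proof.* It suffices to simulate the counts, which can then be put in random order. Let $Z=|Y_{2m}|$ and $\varepsilon=|Y_{4m}|^{1/2}e^{-s^2/16m}$. Choose $s$ of the stated size so that $Z^2\varepsilon\le cn^{-4}$.

For $y\in Y_{2m}$, put
$$b(y,\theta)=E[\tilde h_{2m}(y\mid x_{4m})\mid\theta].$$
By Lemma B.2(b), this has degree at most $s$ in each argument and sums to $1$ over $y$. It is within $\varepsilon$ of $P(x_{2m}=y\mid\theta)$.

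Carathéodory's theorem gives weights $c_y\ge0$, at most $(2s+1)^{q-1}$ of them nonzero, such that $\sum_yc_yf(y)=\sum_yf(y)$ for all polynomials $f$ of degree at most $2s$. In particular $\sum_yc_y=Z$. Define
$$w_y(\theta)=\frac{c_y\,(b(y,\theta)+\varepsilon)}{1+Z\varepsilon},\qquad\tau=h_m.$$
The $w_y$ are nonnegative and sum to $1$. For each $x$,
$$\begin{aligned}P(x_m=x\mid\theta)&=\sum_yb(y,\theta)\tilde h_m(x\mid y)+O(Z\varepsilon)\\&=\sum_yc_y\,b(y,\theta)\tilde h_m(x\mid y)+O(Z\varepsilon)\\&=\sum_yw_y(\theta)h_m(x\mid y)+O(Z\varepsilon).\end{aligned}$$
Summing over the at most $Z$ values of $x$ proves the lemma. $\square$

**Stacks.** Both theorems use the following device to remove the causal edges. For each unit, throw in advance every die that it might need, independently given $\mathbf U$. The throws of a group of units form the group's *stack*.

Now generate the blocks in topological order, letting each read the throw that belongs to its context. That throw has not been inspected before. So this produces the interventional law of the scene as a function of the stacks, and the function is the same in both models. It therefore suffices to compare the stacks.

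**Proof of Theorem 4.3.** We may assume that $k$ is large. Group the units by hub, and let each unattached unit form its own group. For a group with $n_g$ units, enlarge the stack to $n_g$ throws of every die whose signature fits its hub (or is empty, for an unattached unit). Different groups have independent stacks.

By Lemma 4.1, there is $m\ge ck$ such that the joint laws of $m$ throws of each of these dice differ by at most $\delta$ between the models. Put
$$R=c'\sqrt{k\min\{k,\log(1/\delta)\}},$$
with $c'$ small, so that in particular $R\le m/2$. Lemma B.1 approximates the two stack laws $P_g,P'_g$ by $\tilde P_g,\tilde P'_g$, each with $H^2$-error at most $Cn_g/R^2$.

If $\delta=0$, then $\tilde P_g=\tilde P_g'$. Otherwise, for any set $E$ of outcomes, the polynomial $\sum_{x\in E}\tilde P_\theta(x)$ takes values in $[0,1]$. The tensor product of Lemma B.2(a) writes it as the conditional mean of a function of the counts of the $m$ throws. That function has $L^2$ norm at most $Ce^{CR^2/k}\le C\delta^{-1/2}$, and hence supremum norm at most $k^C\delta^{-1/2}$. Therefore
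$$H^2(\tilde P_g,\tilde P'_g)\le\|\tilde P_g-\tilde P'_g\|_1\le4k^C\delta^{1/2}\le k^{-2},$$
provided that the exponent in the hypothesis on $\delta$ is large enough.

The triangle inequality gives $H^2(P_g,P_g')\le Cn_g/R^2$. Summing over groups and using $\mathrm{TV}\le H$ finishes the proof. $\square$

**Proof of Theorem 4.4.**

*Proof idea.* We compress each inner hub to one symbol. Under an outer hub these symbols are again throws of dice, to which Lemma B.1 applies.

We may assume that $n>k$ and that $k$ is large. Unattached units have constant dice, which agree in the two models by Lemma 4.1.

Sort the inner hubs into $O(\log n)$ categories, by type and by number of units rounded up to a power of two $m$. Give each a stack of $m$ throws of every die of the scene that fits it.

Apply Lemma B.3 to each die. This replaces the stack by a single symbol with at most $Cs_m^d$ values, where $s_m=\lceil C\sqrt{m\log n}\,\rceil$. The symbol probabilities $w_y$ have degree at most $Cs_m$ in the face probabilities. The total error over all inner hubs is at most $Cn^{-3}$.

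Fix an outer hub and condition on its variable $u$. The symbols below it are independent. Within a category they have the common law $W_y(u)=E[w_y\mid u]$, where the expectation is over the variable of the inner hub. Regard each category as a die, and apply Lemma B.1 with
$$R_m=\frac{ck}{s_m\log n}.$$

A product of factors $W_y(u)$ is the conditional mean of a product of factors $w_y$ at distinct inner hubs. With the degrees $R_m$, such a product has total degree at most $k/C_0$ in the face probabilities. By Lemma 4.1, the approximating measure is the same in both models.

It follows that each inner hub of rounded size $m$ contributes to $H^2$ at most
$$C\min\Big\{\frac{s_m^d}{R_m^2},\frac1{R_m}\Big\}\le C\log^2n\,\min\Big\{\frac{s_m^{d+2}}{k^2},\frac{s_m}k\Big\}\le\frac{Cs_m^2\log^2n}{k^{1+1/(d+1)}}.$$
The last step uses $\min\{a,b\}\le a^{1/(d+1)}b^{d/(d+1)}$.

We have $s_m^2\le Cm\log n$, and the rounded sizes sum to at most $2n$. Symbols under different outer hubs are independent, so in total $H^2\le Cn\log^3n/k^{1+1/(d+1)}$. The compression error is absorbed because $n>k$. $\square$

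**Proof of Corollary 4.5.** Without hubs, the dice are constants, and Lemma 4.1 determines them. The next two lower bounds are Thms. 4.3 and 4.4, and the last holds by definition. The upper bounds are Thm. 3.5. In part (c), take $j=4$ and the least admissible $B$ with $4B\ge k$. $\square$

### B.4 Proofs for Sec. 5

**Proof of Proposition 5.1.** The proof of Thm. 4.3 uses only the laws of the counts in boundedly many experiments: one for each hub type and one for unattached units. Each law has at most $k^C$ atoms.

Divide the runs equally among these experiments, and let $\delta=N^{-1/4}$. The expected total variation error of each empirical law is at most $\sqrt{k^C/N}$. If the exponent in the hypothesis on $N$ is large enough, all errors are at most $\delta/2$ with probability $0.9$.

Select any model whose count laws are within $\delta/2$ of the empirical ones. On this event the true model qualifies, so the proof of Thm. 4.3 applies to the pair.

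For the converse, use Thm. 3.5(a) with $\delta=1/(10N)$. Coupling the runs one at a time shows that the two laws of the entire data set are within $0.1$. The two target laws are at least $0.9$ apart, so no estimate is within distance less than $0.45$ of both. The two probabilities of an error of at least $0.45$ therefore sum to at least $0.9$. $\square$

**Proof of Proposition 5.2.** Run the gadget of a die without intervention. Given the hubs, overlap implies that the parents of the central attribute take the gadget's assigned values with probability at least $\gamma^C$. When they do, the attribute has the law of the die, because its own exogenous variables are independent of its parents.

Define a modified die as follows. Attach $\ell=\lceil3\gamma^{-C}\log(nk)\rceil$ copies of the gadget to the same hubs. Report the attribute from the first copy whose parents take the assigned values, or a uniform value if there is none.

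For all hub values, the modified die is within $(nk)^{-3}$ of the original in total variation. The joint law of $r$ modified throws is determined by an observational distribution on at most $C_0\ell r$ objects. So the modified dice of the two models have equal moments up to degree $k/C_0$.

The three proofs use only the dice and these moments, so they apply to the modified dice. In Thm. 4.4, the case $n\le k$ is covered by enlarging the constant $C_\gamma$, since the law of the scene is then itself among the matched moments.

Given $\mathbf U$, the modification changes the law of the target by at most $Cn(nk)^{-3}$, which each bound absorbs. It changes $I$ by $O(1)$, since the entropies of two laws on a set $\mathcal X$ differ by at most $\mathrm{TV}\cdot\log|\mathcal X|+\log2$. $\square$

## C. Frequently Asked Questions

**Q1. Does this conflict with the impossibility theorem of Ejaz and Bareinboim for unseen skeletons?**

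**Answer.** No. That theorem places no restriction on the graph, so a mechanism can recognize the target scene and behave differently there. Here the graph is fixed, and the remaining ambiguity comes from confounding.

**Q2. Why do hubs have no attributes?**

**Answer.** Lemma 4.1 must be able to repeat a throw under the same hidden conditions. An attribute that can be repeated in this way can be placed on a unit attached to the hub.

Some such assumption is needed. Compare $n$ independent fair coins with $n$ bits read from a hidden uniform string of even parity. The first system has $I=0$, and any $n-1$ distinct coordinates have the same law in both. Their joint laws are nevertheless at distance $1/2$.

**Q3. What remains open?**

**Answer.** We have not removed the logarithms in Cor. 4.5 or optimized the exponent $1/8$. Thms. 4.2 and 4.4 assume exact source distributions, and their finite-sample versions are unknown. The estimator in Prop. 5.1 is not claimed to be efficient. Counterfactual queries are not covered, since experiments can fail to identify them even without confounding.
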